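# THE COLLAPSE OF STOCHASTIC IMITATION DYNAMICS IN GAMES WITH MANY STRATEGIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study stochastic imitation dynamics when the number $n$ of strategies tends to infinity and each pair of strategies receives its own independent noise of variance $\sigma^2$. For bounded matrix games, bounded Lipschitz payoff-based protocols, initial shares $O(1/n)$ and $\sigma^2$ at least of order $n$, we show that aggregate shares follow the deterministic orbit $x(t)$ until the time $T$ at which $\sigma^2\int_0^T\|x(t)\|_2^2\,dt=1$. The population then collapses onto one strategy, whose law is asymptotically $x(T)$. In all these games, the collapse time fluctuates according to the same $3/2$-stable law.

We then determine how much noise a single rare strategy can overcome. If imitation rates are bounded, its chance of taking over vanishes once $\sigma^2\gg\log n$. This scale is sharp: from the uniform state, a strategy with a fixed advantage $\Delta$ over $n-1$ equivalent rivals takes over with probability $p+o(1)$, where $-\log(1-p)-p=2\Delta\log n/\sigma^2$.

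## 1 INTRODUCTION

Imitation lets a population find good strategies without any of its members solving the game. Noise can defeat this mechanism, since a strategy that becomes widespread by accident leaves almost nothing else to be copied.

In the stochastic imitation dynamics of Cauvin (2023), the noise acts on the conditional imitation rates. It is therefore indexed by *pairs* of strategies, and the shocks to different pairs may be independent. When there are many strategies, this has an effect that local stability analysis cannot detect. In a diverse population, each strategy receives many small shocks that nearly cancel. The residual noise erodes diversity, which weakens the cancellation and accelerates the erosion. This raises the following question:

*How long does diversity protect imitation from pairwise noise, and which strategy is left when the protection fails?*

### 1.1 RELATED WORKS

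Mertikopoulos and Viossat (2016) showed that strong payoff shocks can stabilize dominated strategies, and that under pure noise a strategy takes over with probability equal to its initial share. Their Section 5 also considers replicator dynamics with perturbed pairwise flows. Cauvin (2023) obtained extinction and stability criteria for general protocols and correlations, together with local convergence rates. For other stochastic game dynamics, Imhof (2005) and Cauvin, Legacci and Mertikopoulos (2025) bounded from above the mean time needed to approach a pure strategy. These works do not give limit laws for a growing number of strategies.

That limit has been studied in physics and ecology. With one noise per species, Mallmin, Traulsen and De Monte (2025) found that diversity is lost in a time of order $\log n$, through a mapping to the random energy model of Derrida (1981). With one noise per pair, Suweis et al. (2024) found finite-time divergences in a mean-field theory of Lotka–Volterra systems. A diverging second moment also signals condensation in mass transport models (Chau, Connaughton and Grosskinsky, 2015).

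Our constant $2\log n$ is the freezing threshold of the random energy model. Stable laws for sums of random exponentials are known from Bovier, Kurkova and Löwe (2002) and Ben Arous, Bogachev and Molchanov (2005), where the index depends on a temperature parameter. Here the dynamics selects the index $3/2$, through the identity of Dufresne (1990).

### 1.2 OUTLINE

**Section 2** presents the model and the estimates used throughout.

**Section 3** proves the collapse law for bounded matrix games under noise of variance at least of order $n$ (Theorem 3.1.2).

**Section 4** bounds the takeover probability of a rare strategy under arbitrary bounded imitation rates, and computes its limit in a game with two payoff levels (Theorem 4.1.1).

**Section 5** lists the questions that we leave open.

**Contributions.** To our knowledge both theorems are new, the first one even in the absence of selection.

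### 1.3 NOTATION AND TERMINOLOGY

The strategy set is $\mathcal A=\{1,\dots,n\}$, its simplex is $\mathcal X$, and $x_I=\sum_{\alpha\in I}x_\alpha$ for $I\subseteq\mathcal A$. The game, the noise level and the initial state may depend on $n$. Limits are taken as $n\to\infty$, and *w.h.p.* means with probability tending to one. The symbols $o_P$ and $O_P$ denote orders in probability, and $\Rightarrow$ denotes convergence in law.

Constants $C$ do not depend on $n$. We write $f\asymp h$ if $h/C\le f\le Ch$, and $f\lesssim h$ if $f\le(\log n)^Ch$ for large $n$.

## 2 IMITATION UNDER PAIRWISE NOISE

We first define the dynamics, then introduce a random clock that measures the noise felt by a small strategy.

### 2.1 THE MODEL

Given Lipschitz conditional imitation rates $r_{\alpha\beta}$ from $\alpha$ to $\beta$, let $g_{\alpha\beta}=r_{\beta\alpha}-r_{\alpha\beta}$ be the *advantage* of $\alpha$ over $\beta$. We always assume $|g_{\alpha\beta}|\le K$, with $K\ge1$ independent of $n$. The deterministic imitation dynamics is

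$$\dot x_\alpha=x_\alpha L_\alpha(x),\qquad L_\alpha(x)=\sum\nolimits_\beta x_\beta g_{\alpha\beta}(x).\tag{ID}$$

For payoffs $v$, the choice $g_{\alpha\beta}=v_\alpha-v_\beta$ gives the replicator dynamics.

Let $B_{\alpha\beta}$, $\alpha<\beta$, be independent standard Brownian motions, with $B_{\beta\alpha}=-B_{\alpha\beta}$ and $B_{\alpha\alpha}=0$. For $\sigma>0$ we consider

$$dX_\alpha=X_\alpha L_\alpha(X)\,dt+X_\alpha\,dZ_\alpha,\qquad Z_\alpha(t)=\sigma\int_0^t\sum\nolimits_\beta X_\beta\,dB_{\alpha\beta}.\tag{SID}$$

This is the model of Cauvin (2023) when every rate $r_{\alpha\beta}$ receives an independent noise of amplitude $\sigma/\sqrt2$. Initial states are deterministic and interior. The solution is then unique and remains interior (Proposition 3.3.4 of that work). We say that $\alpha$ *takes over* if $X_\alpha(t)\to1$ as $t\to\infty$.

### 2.2 THE NOISE CLOCK & POWER SUMS

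The *leader* is the strategy of largest share, ties being broken by index. Its share is denoted by $m$. Set

$$P_\theta=\sum\nolimits_\alpha X_\alpha^\theta,\qquad Q=P_2,\qquad w_\alpha=\frac{X_\alpha^2}{Q},\qquad S(t)=\sigma^2\int_0^tQ\,ds.$$

We call $S$ the *noise clock*. From (SID),

$$d[Z_\alpha,Z_\beta]=\big(\delta_{\alpha\beta}-\sqrt{w_\alpha w_\beta}\big)dS,\qquad\sum\nolimits_\alpha X_\alpha\,dZ_\alpha=0.\tag{2.2.1}$$

In particular, $\int\sum_\alpha h_\alpha dZ_\alpha$ has quadratic variation at most $\int\|h\|_2^2\,dS$. Let $E_\alpha=\exp(Z_\alpha-[Z_\alpha]/2)$. Itô's formula gives

$$X_\alpha(t)=X_\alpha(0)E_\alpha(t)\exp\int_0^tL_\alpha(X)\,ds,\tag{2.2.2}$$

$$dX_\alpha^\theta=X_\alpha^\theta\Big[\theta L_\alpha\,dt+\tfrac{\theta(\theta-1)}2(1-w_\alpha)\,dS+\theta\,dZ_\alpha\Big].\tag{2.2.3}$$

Put $u=\sum_\alpha w_\alpha^2$, $u'=(\sum_\alpha w_\alpha^{3/2})^2$ and $H=\int\sum_\alpha w_\alpha dZ_\alpha$. Then $u'\le u\le1$, $d[H]=(u-u')dS$, and

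$$d\log Q=2\langle w,L(X)\rangle dt+(1-3u+2u')\,dS+2\,dH.\tag{2.2.4}$$

The coefficient of $dS$ is nonnegative. Indeed, it is at least $1-3\sum w_\alpha^2+2\sum w_\alpha^3$, the probability that three independent samples from $w$ are distinct.

**Lemma 2.2.1.** *The following processes are nonnegative supermartingales:*

1. $P_\theta\exp\{-\theta Kt-\theta(\theta-1)S/2\}$, *for* $\theta>1$;
2. $(P_\theta-1)\exp\{-Kt+\theta(1-\theta)S/2\}$, *for* $0<\theta<1$;
3. $P_{3/2}^{-2}\,e^{-3Kt}$.

*Proof.* It suffices to check that the drifts are nonpositive. The first case follows from (2.2.3). For the second, use $\sum X_\alpha^\theta(1-w_\alpha)\ge P_\theta-1$ and

$$\sum X_\alpha^\theta L_\alpha=\sum(X_\alpha^\theta-X_\alpha)L_\alpha\le K(P_\theta-1).$$

For the third, write $P=P_{3/2}$. Selection contributes at most $3KP^{-2}$ to the drift of $P^{-2}$. The noise has generator $\frac{\sigma^2}2\sum_{\alpha<\beta}x_\alpha^2x_\beta^2(\partial_\alpha-\partial_\beta)^2$. It is thus enough that $P^{-2}$ be concave in each direction $e_\alpha-e_\beta$, which means $PP''\ge3P'^2$. With $a=\sqrt{x_\alpha}$ and $b=\sqrt{x_\beta}$, we have $P\ge a^3+b^3$, $P'=\frac32(a-b)$ and $P''=\frac34(a+b)/(ab)$. The inequality follows from

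$$(a^3+b^3)(a+b)-9ab(a-b)^2=(a^2-4ab+b^2)^2.\qquad\square$$

**Lemma 2.2.2** (Trapping). *Let $0<\theta<1$ and $c_\theta=(4/3)^{1-\theta}-1$. If $\theta(1-\theta)\sigma^2>4K$, the initial leader takes over with probability at least $1-(P_\theta(0)-1)/c_\theta$.*

*Proof.* With at least this probability, the second supermartingale above stays below $c_\theta$ forever. Note that $P_\theta\ge m^{\theta-1}$. As long as $P_\theta-1\le c_\theta$, we therefore have $m\ge3/4$ and $Q>1/2$. The exponential factor is then at least $e^{\kappa t}$, where $\kappa=\theta(1-\theta)\sigma^2/4-K>0$. On this event, $P_\theta-1<c_\theta e^{-\kappa t}$ for all $t$, so the leader never changes and $m\to1$. □

### 2.3 MARTINGALE BOUNDS & EXPONENTIAL FUNCTIONALS

A continuous local martingale $N$ with $N(0)=0$ satisfies the exponential inequality (see Revuz and Yor, 1999)

$$\mathbb P\big(\exists t:\ |N(t)|\ge y,\ [N]_t\le v\big)\le2e^{-y^2/(2v)}.\tag{2.3.1}$$

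Thus, if $[N]_\rho=o_P(\varepsilon_n^2)$ at a stopping time $\rho$, then $\sup_{t\le\rho}|N(t)|=o_P(\varepsilon_n)$, and likewise for $O_P$. Applying (2.3.1) with $v=2^j/n\le 2n$, $j\ge0$, and $y=\sqrt{v/2}\,\log n$ gives a second consequence. For any family of polynomially many such martingales, w.h.p. all of them satisfy

$$|N(t)|\le\log n\,\sqrt{[N]_t+1/n}\qquad\text{whenever }[N]_t\le n.\tag{2.3.2}$$

Let $\Xi$ be the centered $3/2$-stable random variable defined by

$$\mathbb E\,e^{y\Xi}=\exp\{(2y)^{3/2}/3\},\qquad\operatorname{Re}y\ge0.$$

Up to sign and scale, its law is the map-Airy distribution of Banderier et al. (2001).

**Lemma 2.3.1.** *Let $W_1,\dots,W_n$ be independent standard Brownian motions. Set $\Gamma_\alpha(s)=e^{2W_\alpha(s)-3s}$ and $\xi_\alpha=\int_0^\infty\Gamma_\alpha\,ds$.*

1. *We have $\sum_\alpha\int_0^\infty\Gamma_\alpha^2\,ds=O_P(n^{4/3})$.*
2. *If $b\in\mathcal X$ is deterministic and $\max_\alpha b_\alpha\le C/n$, then $\|b\|_{3/2}\asymp n^{-1/3}$ and $\|b\|_{3/2}^{-1}\sum_\alpha b_\alpha(1-\xi_\alpha)\Rightarrow\Xi$.*

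*Proof.* Dufresne's identity states that, for $\mu>0$, the integral $\int_0^\infty e^{2W(s)-2\mu s}ds$ has the law of $1/(2\gamma_\mu)$, where $\gamma_\mu$ is gamma distributed with shape $\mu$ and unit scale.

By Brownian scaling, $\int_0^\infty\Gamma_\alpha^2\,ds$ has the law of $1/(8\gamma_{3/4})$, whose tail is $O(y^{-3/4})$. Truncating at a large multiple of $n^{4/3}$ and applying Markov's inequality proves the first claim.

Next, $\xi_\alpha$ has the law of $1/(2\gamma_{3/2})$, whose Laplace transform is $(1+\sqrt{2y})e^{-\sqrt{2y}}$ for $\operatorname{Re}y\ge0$. Hence

$$\log\mathbb E\,e^{y(1-\xi_\alpha)}=(2y)^{3/2}/3+O(|y|^2)\qquad\text{as }y\to0.$$

We have $n^{-1/2}\le\sum b_\alpha^{3/2}\le Cn^{-1/2}$. The weights $c_\alpha=b_\alpha/\|b\|_{3/2}$ therefore satisfy $\sum c_\alpha^{3/2}=1$ and $\sum c_\alpha^2\to0$, so the characteristic functions converge. □

## 3 COLLAPSE IN MATRIX GAMES

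In this section we show that, under strong noise, the deterministic orbit determines both when diversity is lost and the law of the surviving strategy.

### 3.1 THE COLLAPSE LAW

**Assumption 3.1.1.** For every $n$:

1. Payoffs are $v(x)=Mx$, with $|M_{\alpha\beta}|\le K$.
2. The protocol satisfies $|g_{\alpha\beta}|\le K$ and $|g_{\alpha\beta}(x)-g_{\alpha\beta}(x')|\le K\|v(x)-v(x')\|_\infty$.
3. We have $\max_\alpha X_\alpha(0)\le K/n$ and $\sigma^2\ge n/K$.

The protocol need not be monotone, and the games need not converge in any sense.

Let $x(t)$ solve (ID) with $x(0)=X(0)$. Define the deterministic time $T$ and the *collapse time* $\tau$ by

$$\sigma^2\int_0^T\|x(t)\|_2^2\,dt=1,\qquad\tau=\inf\{t:\ m(t)\ge1-1/n\}.$$

**Theorem 3.1.2.** *Under Assumption 3.1.1, the solution of* (SID) *has the following properties.*

*a) (Before the collapse) For every deterministic sequence of sets $I\subseteq\mathcal A$,*

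$$\sup_{t\le(1-n^{-1/3})\tau}\Big(|X_I(t)-x_I(t)|+m(t)\Big)\to0\quad\text{in probability.}$$

*b) (Time of the collapse)*

$$\frac{\sigma^2\|x(T)\|_2^4}{\|x(T)\|_3^2}\,(\tau-T)\Rightarrow\Xi.$$

*c) (Outcome of the collapse)*

$$\sum\nolimits_\alpha\big|\mathbb P(\alpha\text{ takes over})-x_\alpha(T)\big|\to0.$$

*Remark 3.1.3.* We have $T\asymp n/\sigma^2$, and the fluctuations in b) are of order $n^{-1/3}T$. By a), the largest share rises from $o(1)$ to $1-1/n$ within a window of that length.

**Example 3.1.4** (Pure noise). Take $g=0$ and start from the uniform state. A change of time scale removes the restriction on $\sigma$, and we obtain

$$\frac{\sigma^2\tau-n}{n^{2/3}}\Rightarrow\Xi.$$

Diversity thus lasts for a time $n/\sigma^2$, compared with the logarithmic time found by Mallmin et al. (2025) for one noise per strategy. ♦

**Example 3.1.5** (Dominated strategies). Suppose that half of the strategies earn $\Delta>0$ and the others earn $0$. Take the replicator dynamics from the uniform state, with $\sigma^2=\kappa n$. The good strategies have total share $z(t)$, with $\dot z=\Delta z(1-z)$, and $\|x\|_2^2=2(z^2+(1-z)^2)/n$. The probability that one of them takes over therefore tends to the solution $z\in(1/2,1)$ of

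$$\log\frac z{1-z}-2z+1=\frac{\Delta}{2\kappa}.\qquad ♦$$

### 3.2 PROOF OF THEOREM 3.1.2

We show that the ratio $R=\|x\|_2^2/\|X\|_2^2$ decreases at rate $\sigma^2\|x\|_2^2$, up to one martingale. We then approximate this martingale by a sum of independent exponential functionals.

Rescaling time multiplies $g$ by $n/\sigma^2\le K$ and leaves the conclusions unchanged. After enlarging $K$, we may thus assume $\sigma^2=n$. Put

$$q=\|x\|_2^2,\qquad b_\alpha=x_\alpha^2/q,\qquad R=q/Q,\qquad s_1=\tfrac38\log n.$$

On $[0,2]$ we have $x_\alpha,b_\alpha\le C/n$ and $1\le nq\le C$. Hence $1/C\le T\le1$. Moreover, $\log x_\alpha$ and $\log b_\alpha$ are $4K$-Lipschitz.

**Step 1: localization.** Let $\rho$ be the first time at which one of the following occurs:

(i) $S=s_1$;

(ii) $t=2$;

(iii) $|\log(Re^S)|=1$;

(iv) $P_\theta=n^{1-\theta}e^{\theta(\theta-1)S/2}\log n$ for some $\theta\in\{5/2,3,4\}$.

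Since $P_\theta(0)\le(K/n)^{\theta-1}$, Lemma 2.2.1 shows that stopping by (iv) has probability $O(1/\log n)$. We will rule out (ii) and (iii) in Step 3.

On $[0,\rho]$ we have

$$Q\asymp e^S/n,\qquad R\asymp e^{-S},\qquad dt\asymp e^{-S}dS,\tag{3.2.1}$$

and $\sum w_\alpha^{\theta/2}\lesssim n^{1-\theta/2}e^{\theta(\theta-2)S/2}$ for the three values of $\theta$. In particular $\|w\|_{5/4}\lesssim n^{-1/5}e^{S/2}$. Since $u\le\|w\|_{5/4}^2$ and $u'\le\|w\|_{5/4}^3$, it follows that

$$u\lesssim\min\{n^{-2/5}e^S,\ n^{-1}e^{4S}\},\qquad u'\lesssim\min\{n^{-3/5}e^{3S/2},\ n^{-1}e^{3S}\}\le n^{-11/15}e^{2S}.\tag{3.2.2}$$

The last bound is the geometric mean with weights $2/3$ and $1/3$. As $e^S\le n^{3/8}$, we also get

$$V(t):=\int_0^tu\,dS\lesssim\omega(t)^2,\qquad\text{where }\omega=\min\{n^{-1/80},\ n^{-1/2}e^{2S}\}.\tag{3.2.3}$$

The estimates in Steps 2–4 hold w.h.p., simultaneously for all $t\le\rho$ and all $\alpha$.

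**Step 2: averaging the selection terms.** Let $\delta=\|L(X)-L(x)\|_\infty\le2K$. By (2.2.2),

$$X_\alpha=x_\alpha E_\alpha e^{\varepsilon_\alpha},\qquad|\varepsilon_\alpha(t)|\le\int_0^t\delta\,ds\le4K.$$

Consequently, for all $t'\le2$ and $t\le\rho$,

$$x_\alpha(t')E_\alpha(t)\asymp X_\alpha(t),\qquad b_\alpha(t')E_\alpha(t)^2e^{-S(t)}\asymp w_\alpha(t).\tag{3.2.4}$$

Let $\mathcal F$ consist of the following deterministic maps from $[0,2]$ to $\mathbb R^n$: the rows of $M$, the rows of $g(x(t))$, the indicator of $I$, and the vector $h$ with coordinates $h_\alpha=L_\alpha(x)-\langle b,L(x)\rangle$. These maps are uniformly bounded and Lipschitz in the supremum norm. We claim that, for all $f\in\mathcal F$,

$$\Big|\sum f_\alpha x_\alpha(E_\alpha-1)\Big|\lesssim n^{-1/2}e^{S/2},\qquad\Big|\sum f_\alpha b_\alpha(E_\alpha^2e^{-S}-1)\Big|\lesssim\omega.\tag{3.2.5}$$

To see this, freeze $f$, $x$ and $b$ at a point $t'$ of the grid $n^{-1}\mathbb Z\cap[0,2]$. By (3.2.4), the first sum becomes a local martingale with quadratic variation at most $C\int Q\,dS\le Ce^S/n$. For the second sum, use

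$$d(E_\alpha^2e^{-S})=E_\alpha^2e^{-S}(2\,dZ_\alpha-w_\alpha\,dS).$$

Its drift and its quadratic variation are both bounded by $CV$. Now apply (2.3.2) to these $O(n^2)$ martingales. Replacing $t$ by the nearest grid point in the coefficients costs $O(1/n)$, again by (3.2.4). This proves (3.2.5).

The first bound in (3.2.5) gives

$$|\langle f,X-x\rangle|\le C\int_0^t\delta\,ds+(\log n)^Cn^{-1/2}e^{S/2}.$$

Moreover,

$$L_\alpha(X)-L_\alpha(x)=\sum\nolimits_\beta X_\beta\big(g_{\alpha\beta}(X)-g_{\alpha\beta}(x)\big)+\sum\nolimits_\beta(X_\beta-x_\beta)g_{\alpha\beta}(x),$$

so Assumption 3.1.1 yields $\delta\le C\max_{f\in\mathcal F}|\langle f,X-x\rangle|$. By (3.2.1), $\int_0^\rho e^{S/2}dt\le C$. Grönwall's lemma then gives

$$\int_0^\rho\delta\,dt\lesssim n^{-1/2},\qquad\delta+|X_I-x_I|\lesssim n^{-1/2}e^{S/2}\le n^{-5/16}.\tag{3.2.6}$$

Finally, set

$$\eta=\langle w,L(X)\rangle-\langle b,L(x)\rangle=\langle w,L(X)-L(x)\rangle+\langle w,h\rangle.$$

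We have $\langle b,h\rangle=0$ and $w_\alpha=(Re^S)\,b_\alpha E_\alpha^2e^{-S}e^{2\varepsilon_\alpha}$, with $Re^S\asymp1$. The second bound in (3.2.5), together with (3.2.6), shows that

$$|\eta|\lesssim\omega.\tag{3.2.7}$$

**Step 3: the loss of diversity.** Since $\dot q=2q\langle b,L(x)\rangle$, equation (2.2.4) gives

$$\log(Re^S)=-2\int\eta\,dt+\int(3u-2u')\,dS-2H.$$

We have $[H]\le V$. By (3.2.3) and (3.2.7),

$$\sup_{t\le\rho}|\log(Re^S)|=o_P(1).\tag{3.2.8}$$

Thus (iii) does not occur, w.h.p.

Next apply Itô's formula to $R$, and use $R\,dS=nq\,dt$. With $N=2\int R\,dH$, we obtain

$$n\int_0^\rho q\,dt=1-R(\rho)-N(\rho)+\int_0^\rho R(5u-4u')\,dS-2\int_0^\rho R\eta\,dt.\tag{3.2.9}$$

The last two terms are $o_P(n^{-1/3})$, because

$$\int_0^\rho Ru\,dS\lesssim n^{-2/5},\qquad\int_0^\rho R|\eta|\,dt\lesssim\int_0^\rho e^{-2S}\omega\,dS\lesssim n^{-1/2}.$$

Also $[N]\le CV$, so $N(\rho)=o_P(1)$. As $nq\ge1$, equation (3.2.9) implies $\rho\le1+o_P(1)$, which rules out (ii).

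Hence, w.h.p., $S(\rho)=s_1$ and $R(\rho)\le Cn^{-3/8}$. Equation (3.2.9) becomes

$$n\int_T^\rho q\,dt=-N(\rho)+o_P(n^{-1/3}).\tag{3.2.10}$$

In particular, $\rho-T=o_P(1)$.

**Step 4: identifying the fluctuations.** Take an additional independent Brownian motion $B_0$, and put $U_\alpha=\sigma\int X_\alpha\,dB_0$. By (2.2.1),

$$[Z_\alpha+U_\alpha,Z_\beta+U_\beta]=\delta_{\alpha\beta}S.$$

The clock $S$ is strictly increasing and unbounded, since $Q\ge1/n$. By time change and Lévy's characterization, $Z_\alpha+U_\alpha=W_\alpha(S)$ for independent standard Brownian motions $W_\alpha$. Define $\Gamma_\alpha$ and $\xi_\alpha$ as in Lemma 2.3.1.

We have $[U_\alpha]_\rho=\int_0^\rho w_\alpha\,dS\le\int_0^\rho\sqrt u\,dS\lesssim n^{-1/80}$. By (2.3.2), uniformly in $\alpha$ and $t\le\rho$,

$$\log E_\alpha=W_\alpha(S)-S/2-U_\alpha+[U_\alpha]/2=W_\alpha(S)-S/2+o_P(1).$$

Combining this with (3.2.6) and (3.2.8), we get

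$$Rw_\alpha=R^2b_\alpha E_\alpha^2e^{2\varepsilon_\alpha}=(1+o_P(1))\,b_\alpha(t)\Gamma_\alpha(S).$$

By (3.2.1), $\rho-t\le Ce^{-S(t)}$, so $|t-T|\le Ce^{-S(t)}+o_P(1)$. Therefore

$$|Rw_\alpha-b_\alpha(T)\Gamma_\alpha(S)|\le\frac Cn\big(e^{-S}+o_P(1)\big)\Gamma_\alpha(S).\tag{3.2.11}$$

Let $\widetilde N(s)=2\sum_\alpha b_\alpha(T)\int_0^s\Gamma_\alpha\,dW_\alpha$. Then $N-\widetilde N(S)$ is the difference of the two local martingales

$$2\sum_\alpha\int\big(Rw_\alpha-b_\alpha(T)\Gamma_\alpha(S)\big)\,d(Z_\alpha+U_\alpha)\qquad\text{and}\qquad2\int R\sum_\alpha w_\alpha\,dU_\alpha.$$

By (3.2.11), the quadratic variation of the first at time $\rho$ is at most

$$\frac C{n^2}\sum_\alpha\int_0^{s_1}e^{-2s}\Gamma_\alpha^2\,ds+\frac{o_P(1)}{n^2}\sum_\alpha\int_0^\infty\Gamma_\alpha^2\,ds=O_P\Big(\frac{\log n}n\Big)+o_P(n^{-2/3}).$$

Here we used $\mathbb E[e^{-2s}\Gamma_\alpha(s)^2]=1$ and Lemma 2.3.1. By (3.2.2), the quadratic variation of the second is

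$$4\int_0^\rho R^2u'\,dS\lesssim n^{-11/15}.$$

Both are $o_P(n^{-2/3})$. Thus $N(\rho)=\widetilde N(s_1)+o_P(n^{-1/3})$.

Since $d\Gamma_\alpha=2\Gamma_\alpha dW_\alpha-\Gamma_\alpha ds$ and $\mathbb E\,\Gamma_\alpha(s)=e^{-s}$,

$$\widetilde N(s_1)=\sum_\alpha b_\alpha(T)\Big(\Gamma_\alpha(s_1)-1+\int_0^{s_1}\Gamma_\alpha\,ds\Big)=\sum_\alpha b_\alpha(T)(\xi_\alpha-1)+O_P(n^{-3/8}).$$

The left side of (3.2.10) equals $(1+o_P(1))\,nq(T)(\rho-T)$. Lemma 2.3.1 now gives

$$\frac{nq(T)}{\|b(T)\|_{3/2}}(\rho-T)\Rightarrow\Xi.\tag{3.2.12}$$

The prefactor is the one in the theorem, because $\|b\|_{3/2}=\|x\|_3^2/q$.

**Step 5: completion of the collapse.** Let $\rho'$ be the first time at which $S=S(\rho)+20\log n$, or $\rho+1$ if this is earlier. The quadratic variation of $H$ over $[\rho,\rho']$ is at most $20\log n$. The coefficient of $dS$ in (2.2.4) is nonnegative, so

$$\inf_{[\rho,\rho']}\log Q\ge\log Q(\rho)-2K-O_P(\sqrt{\log n}).$$

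W.h.p. $Q(\rho)\asymp n^{-5/8}$, and hence $Q\ge n^{-5/8-1/100}$ on this interval. It follows that

$$\rho'-\rho\le20\,n^{-3/8+1/100}\log n=o(n^{-1/3}).$$

In particular, the clock has advanced by the full amount $20\log n$.

Apply part 2 of Lemma 2.2.1 from time $\rho$, with $\theta=1/2$. Since $P_{1/2}\le\sqrt n$, we obtain $P_{1/2}(\rho')-1=O_P(n^{-2})$. As $P_{1/2}\ge m^{-1/2}$, this gives $\tau\le\rho'$ w.h.p. On the other hand, $m^2\le Q\le Cn^{-5/8}$ on $[0,\rho]$, so $\tau>\rho$. Statement b) now follows from (3.2.12).

Moreover, $(1-n^{-1/3})\tau\le\rho$ w.h.p., because $T\ge1/C$. Statement a) follows from (3.2.6) and the bound on $m$.

By Lemma 2.2.2, the leader at time $\rho'$ takes over w.h.p. The drift of $X_I$ is bounded by $K$, and $\mathbb E[\rho'-\rho]\to0$. Optional stopping therefore gives

$$\mathbb P(\text{some }\alpha\in I\text{ takes over})=\mathbb EX_I(\rho')+o(1)=\mathbb EX_I(\rho)+o(1)=x_I(T)+o(1).$$

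Applying this to $I=\{\alpha:\mathbb P(\alpha\text{ takes over})>x_\alpha(T)\}$ and to its complement proves c). □

## 4 TAKEOVER BY A RARE STRATEGY

Example 3.1.5 shows that selection still acts at variance of order $n$ when good strategies are plentiful. A single good strategy is more fragile, because its own growth destroys the diversity that protects it.

### 4.1 THE LOGARITHMIC THRESHOLD

Let

$$\phi(z)=-\log(1-z)-z,\qquad0\le z<1.$$

Denote its inverse by $p$, with $p(\infty)=1$. In terms of the principal branch of the Lambert function, $p(c)=1+W_0(-e^{-1-c})$.

**Theorem 4.1.1.** *Fix $\Delta>0$ and $\Delta'\ge0$, and suppose that $2\log n/\sigma^2\to\lambda\in[0,\infty]$.*

*a) Assume that $g_{1\beta}\le\Delta$ and $g_{\alpha\beta}\le\Delta'$ on $\mathcal X$, for all $\beta$ and all $\alpha\ne1$. For any initial states with $X_1(0)\to0$,*

$$\limsup_{n\to\infty}\mathbb P(1\text{ takes over})\le p\big(\lambda(\Delta+\Delta')\big).$$

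*b) Assume that $g_{1\beta}=\Delta$ and $g_{\alpha\beta}=0$ for all $\alpha,\beta\ne1$, and that $X(0)$ is uniform. Then*

$$\lim_{n\to\infty}\mathbb P(1\text{ takes over})=p(\lambda\Delta).$$

*Remark 4.1.2.* Part a) does not use Assumption 3.1.1. Taking $\Delta'=\Delta$ shows that, asymptotically, no game with advantages bounded by $\Delta$ favors a rare strategy more than the game of b) does at half the noise variance.

*Remark 4.1.3.* In the game of b), Theorem 4.1.2 of Cauvin (2023) guarantees that strategy $1$ takes over if $\sigma^2<2\Delta$. Theorem 5.1.5 of that work makes every inferior strategy stochastically asymptotically stable if $\sigma^2>2\Delta$. From the uniform state, these $n-1$ traps are nevertheless avoided w.h.p. as long as $\sigma^2=o(\log n)$.

This is due to the number of rivals. If they are merged into one strategy of share $1-1/n$, the same stability theorem shows that the takeover probability tends to zero for every fixed $\sigma^2>2\Delta$.

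*Remark 4.1.4.* The formula can be read as follows. While its rivals are all small, strategy $1$ grows logistically and drives their clock, so that $\phi(X_1)\approx\Delta S/\sigma^2$. When $S$ reaches $2\log n$, the rivals condense. What follows is a nearly fair gamble, which strategy $1$ wins with probability close to its current share.

### 4.2 PROOF OF THEOREM 4.1.1 a)

We may assume $\lambda<\infty$, so that $\sigma^2\ge(\log n)/C$. By antisymmetry, we can take $K=\max\{1,\Delta,\Delta'\}$.

Fix $z\in(0,1)$ with $\phi(z)>\lambda\Delta'$. For large $n$, strategy $1$ must reach the share $z$ before it takes over. By the strong Markov property, it suffices to prove that

$$\limsup\mathbb P(1\text{ takes over})\le p\big(\phi(z)+\lambda\Delta\big)\tag{4.2.1}$$

for every sequence of initial states with $X_1(0)=z$. We can then let $\phi(z)$ decrease to $\lambda\Delta'$.

Let $y$ solve $\dot y=-\Delta'y(1-y)$ with $y(0)=z$. Then $\int_0^\infty y^2dt=\phi(z)/\Delta'>\lambda$, where the integral is infinite if $\Delta'=0$. For any small $\varepsilon>0$, we can therefore choose $t^*<\infty$ with

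$$\int_0^{t^*}y^2\,dt>(1+\varepsilon)\lambda.\tag{4.2.2}$$

Let $\zeta$ be the minimum of $t^*$ and the time at which $S=2(1+\varepsilon)\log n$.

**Step 1: large strategies rarely coexist.** Write $\ell$ for the leader, and set

$$a=(\log n)^{-2},\qquad\chi(s)=\frac{s^2}{a+s},\qquad Y=\sum_\alpha\chi(X_\alpha),\qquad J=\sum_{\alpha\ne\ell}\chi(X_\alpha).$$

Thus $Y$ is a smoothed version of the mass of the strategies larger than $a$. Since $s-a\le\chi(s)\le s$, we have $0\le Y\le1$, $Y(0)\ge z-a$, and

$$|Y-m|\le J+a,\qquad X_\alpha\le J+a\quad\text{for }\alpha\ne\ell.\tag{4.2.3}$$

The function $F(s)=(a+s)\log(1+s/a)-s$ satisfies $s^2F''=\chi$ and $0\le F\le sF'\le s\log(1+1/a)$ on $[0,1]$. Apply Itô's formula to $\sum F(X_\alpha)$, and use $Q-X_\alpha^2\ge m^2$ for $\alpha\ne\ell$. This gives

$$\frac{\sigma^2}2\,\mathbb E\int_0^{t^*}m^2J\,dt\le(1+Kt^*)\log(1+1/a)=O(\log\log n).$$

Also $m^3\le P_{3/2}^2\le m$. By part 3 of Lemma 2.2.1, for every $\kappa>0$,

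$$\mathbb P\Big(\inf_{t\le t^*}m\le\kappa\Big)\le\kappa z^{-3}e^{3Kt^*}.$$

Since $\sigma^2\ge(\log n)/C$, the two bounds imply

$$\int_0^{t^*}(J+a)\,dt=o_P(1).\tag{4.2.4}$$

**Step 2: noise does not disperse a large strategy.** The function $\chi$ is convex, with $\chi'(s)=1-a^2/(a+s)^2$. By (2.2.1), the martingale part of $Y$ is

$$-\int\sum_\alpha\frac{a^2X_\alpha}{(a+X_\alpha)^2}\,dZ_\alpha.$$

Its quadratic variation at $\zeta$ is at most $aS(\zeta)$, which tends to zero. The Itô correction in $dY$ is nonnegative. Since $s\chi'(s)\le2\chi(s)$ and $0\le s-s\chi'(s)\le a$, the selection term is

$$\sum_\alpha\chi'(X_\alpha)X_\alpha L_\alpha=YL_\ell+O(J+a).$$

Hence, uniformly in $r\le t\le\zeta$,

$$Y(t)-Y(r)\ge\int_r^tYL_\ell\,ds-o_P(1).\tag{4.2.5}$$

We will use the following comparison principle. Suppose that $Y(t)-Y(r)\ge\int_r^tf(s,Y)\,ds-\iota$ for all $r\le t$, where $f$ is $C$-Lipschitz in its second variable. If $y_0$ solves $\dot y_0=f(t,y_0)$ and $Y(0)\ge y_0(0)-\iota$, then $Y\ge y_0-2\iota e^{Ct}$. To check this, take for $r$ the last time before $t$ at which $Y\ge y_0$, or $r=0$ if there is none, and apply Grönwall's lemma to $(y_0-Y)_+$.

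**Step 3: the outcome is decided by time $\zeta$.** For $\beta\ne1$ we have $g_{\ell\beta}=-g_{\beta\ell}\ge-\Delta'$. With (4.2.3), this gives

$$L_\ell\ge-\Delta'(1-Y)-C(J+a).$$

By (4.2.4), (4.2.5) and comparison, $Y\ge y-o_P(1)$ on $[0,\zeta]$. Consequently,

$$(1+\varepsilon)\lambda+o(1)\ge\frac{S(\zeta)}{\sigma^2}\ge\int_0^\zeta m^2\,dt\ge\int_0^\zeta y^2\,dt-o_P(1).$$

By (4.2.2), w.h.p. $\zeta<t^*$, and so $S(\zeta)=2(1+\varepsilon)\log n$.

Choose $\theta<1$ with $\theta(1+\varepsilon)>1$. Since $P_\theta(0)\le n^{1-\theta}$, part 2 of Lemma 2.2.1 gives

$$P_\theta(\zeta)-1=O_P\big(n^{(1-\theta)(1-\theta(1+\varepsilon))}\big)=o_P(1).$$

Thus $m(\zeta)\to1$ in probability, and Lemma 2.2.2 yields

$$\mathbb P(1\text{ takes over})=\mathbb EX_1(\zeta)+o(1).\tag{4.2.6}$$

**Step 4: the gain from selection.** Fix $\kappa\in(0,z)$, and let $G$ be the event that $X_1>\kappa$ throughout $[0,\zeta]$. Since $X_1e^{-Kt}$ is a supermartingale,

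$$\mathbb E[X_1(\zeta)\mathbb 1_{G^c}]\le\kappa e^{Kt^*}.\tag{4.2.7}$$

By (2.2.2), $X_1=\hat zE_1$, where $\hat z(t)=z\exp\int_0^tL_1\,ds$. On $G$, (4.2.3) gives $\mathbb 1_{\ell\ne1}\le(J+a)/\kappa$. On this event we may therefore replace $L_\ell$ by $L_1$ in (4.2.5). Comparison gives $Y\ge\hat z-o_P(1)$, and we also have $\int_0^\zeta|Y-X_1|\,dt=o_P(1)$. Hence

$$\mathbb 1_G\int_0^\zeta(\hat z-X_1)_+\,dt=o_P(1).$$

Fix $\bar z<1$ with $\phi(\bar z)>\phi(z)+(1+\varepsilon)\lambda\Delta$. We have $L_1\le\Delta(1-X_1)$, and $s^2/(1-s)$ is increasing on $[0,1)$ and Lipschitz on $[0,\bar z]$. As long as $\hat z\le\bar z$, it follows that

$$\frac d{dt}\phi(\hat z)=\frac{\hat z^2}{1-\hat z}L_1\le\Delta X_1^2+C(\hat z-X_1)_+.$$

Moreover, $\int_0^\zeta X_1^2\,dt\le S(\zeta)/\sigma^2\le(1+\varepsilon)\lambda+o(1)$. So the probability that $G$ holds and $\hat z$ reaches $\bar z$ by time $\zeta$ tends to zero. As $X_1\le1$ and $\mathbb EE_1(\zeta)\le1$, we get

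$$\mathbb E[X_1(\zeta)\mathbb 1_G]\le\bar z+o(1).$$

Combine this with (4.2.6) and (4.2.7). Letting first $\kappa\to0$, then $\bar z$ decrease to its lower limit, and finally $\varepsilon\to0$ proves (4.2.1). □

### 4.3 PROOF OF THEOREM 4.1.1 b)

The upper bound is part a) with $\Delta'=0$. For the lower bound we may assume $\lambda>0$, so that $\sigma^2=O(\log n)$.

Fix $0<z<p(\lambda\Delta)$ and $\varepsilon\in(0,1)$ with $\phi(z)<(1-\varepsilon)\lambda\Delta$. Let $\zeta$ now be the first time at which

$$X_1=z,\qquad\text{or}\qquad S=2(1-\varepsilon)\log n,\qquad\text{or}\qquad t=(\log n)^2.$$

For $\alpha\ne1$ we have $L_\alpha=-\Delta X_1\le0$. By (2.2.3), the process $e^{-\varepsilon(1+\varepsilon)S/2}\sum_{\alpha\ne1}X_\alpha^{1+\varepsilon}$ is a supermartingale, and its initial value is at most $n^{-\varepsilon}$. Thus w.h.p., throughout $[0,\zeta]$,

$$\sum_{\alpha\ne1}X_\alpha^2\le\sum_{\alpha\ne1}X_\alpha^{1+\varepsilon}\le n^{-\varepsilon+\varepsilon(1-\varepsilon^2)}\log n=n^{-\varepsilon^3}\log n.$$

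It follows that $[Z_1]_\zeta=\sigma^2\int_0^\zeta\sum_{\alpha\ne1}X_\alpha^2\,dt=o_P(1)$.

Since $L_1=\Delta(1-X_1)$ and $X_1\le z$ on $[0,\zeta]$, Itô's formula gives

$$\log X_1(\zeta)\ge-\log n+\Delta(1-z)\zeta-o_P(1),\qquad\phi(X_1(\zeta))=\Delta\int_0^\zeta X_1^2\,dt+o_P(1).$$

The first relation shows that $\zeta<(\log n)^2$ w.h.p. The second shows that, w.h.p.,

$$S(\zeta)=\sigma^2\int_0^\zeta X_1^2\,dt+[Z_1]_\zeta\le\frac{\sigma^2}\Delta\big(\phi(z)+o_P(1)\big)+o_P(1)<2(1-\varepsilon)\log n.$$

Therefore $X_1(\zeta)=z$ w.h.p.

Finally, $X_1$ is a bounded submartingale, so it converges and its compensator $\Delta\int_0^\infty X_1(1-X_1)\,dt$ is almost surely finite. Its limit thus belongs to $\{0,1\}$, and

$$\mathbb P(1\text{ takes over})=\mathbb EX_1(\infty)\ge\mathbb EX_1(\zeta)\ge z-o(1).$$

Letting $z$ increase to $p(\lambda\Delta)$ completes the proof. □

## 5 PERSPECTIVES

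We end with two directions that our proofs do not cover.

### 5.1 UNEQUAL VARIANCES

Our arguments use a clock common to all strategies, which requires equal variances. With variances $\sigma_{\alpha\beta}^2$, a formal computation suggests that the second moments $\mu_\alpha$ of the shares follow

$$\dot\mu_\alpha=\mu_\alpha\Big(2L_\alpha(x)+\sum\nolimits_\beta\sigma_{\alpha\beta}^2\mu_\beta\Big).$$

When all variances are of order $n$, we conjecture that the collapse occurs at the blow-up time of this system.

### 5.2 SEVERAL GOOD STRATEGIES

Theorem 4.1.1 treats one optimal strategy, and Example 3.1.5 treats $n/2$ of them. With $k=o(n)$ equally good strategies, we conjecture that the takeover formula holds with $k+2\log n$ in place of $2\log n$. We have also not determined whether the bound of Theorem 4.1.1 a) is attained when $\Delta'>0$ and $0<\lambda<\infty$.
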